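# Geodesic Total Variation Colorization: Lipschitz Minimizers for Lipschitz Data in the Octant, and a Singular Minimizer in an Open Hemisphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

Total Variation (TV) colorization recovers the chromaticity of a planar image as a minimizer with values in the sphere $S^2$. We ask whether this nonconvex model, with jumps measured by geodesic distance, creates discontinuities that are absent from the data. We first consider Lipschitz data in the open positive octant, where RGB chromaticities lie. We assume that the fitting weight has a Lipschitz square root and vanishes only on a compact subset of the image domain. We prove that every octant valued local minimizer is locally Lipschitz, also in the region where no color is given. No smallness of the gradient of the data is required. Secondly, we show that the octant cannot be replaced by an open hemisphere: we construct a TV minimizing map from the plane into an open hemisphere with an isolated discontinuity. Hence the Hildebrandt–Kaul–Widman regularity theorem for harmonic maps does not extend to the total variation.

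## 1 Introduction

This paper concerns the regularity of the colors that Total Variation minimization assigns to a gray scale image. In [15], Kang and March split a color image into brightness and chromaticity. They extend the chromaticity, a map into $S^2$, from the region where it is known by minimizing its total variation plus a fitting term. When color is known everywhere, this is the chromaticity denoising model of [8]. Total variation is chosen because it keeps the edges of the data, so a basic question is whether it also introduces discontinuities of its own.

For gray scale denoising [20] the answer is well known. In [5, 6], Caselles, Chambolle and Novaga showed that no new jumps appear and that continuity is preserved. In [19], Porretta obtained local Lipschitz estimates in every dimension. Jump inclusion for convex vector valued models is proved in [7]. These arguments rely on comparison principles or on convexity.

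Both tools are lost for maps into a sphere. In [11], Giacomelli, Łasica and Moll show that manifold valued total variation need not even be semiconvex, and they obtain gradient estimates when the domain is an interval. In [10], the same authors derive gradient estimates for the TV flow in any dimension from a Bochner identity. Their bound is global in time when the target has nonpositive curvature. For the sphere, the curvature term has the wrong sign, and the bound lasts for a time inversely proportional to the Lipschitz constant of the datum. Denoising under curvature restrictions on the target is the subject of the preprint [4], whose text was not available to us. Weak solutions of the flow in an octant are constructed in [12], and rotationally symmetric minimizers are shown to be smooth in [9].

Harmonic maps suggest what to expect. By the theorem of Hildebrandt, Kaul and Widman [14], a weakly harmonic map into a compact subset of an open hemisphere is smooth. Chromaticities have positive components, so they lie in an octant, and one would expect regularity for the same reason. We show that regularity holds for chromaticities, but that lying in a hemisphere is not enough.

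Our first result (Theorem 1) is a local Lipschitz estimate for octant valued local minimizers. It assumes locally Lipschitz data in the open octant, and a fitting weight with locally Lipschitz square root and compact zero set. It holds inside the inpainting domain, whatever its size and shape. The main step is a pointwise inequality which absorbs the curvature term of the Bochner identity, up to a divergence, on a spherical cap slightly larger than the octant.

Our second result (Theorem 2) is a minimizing triple junction in an open hemisphere. This map is locally Lipschitz away from one point. Its boundary values on a disc have continuous extensions, and every such extension has strictly larger total variation.

Throughout, a jump costs the geodesic distance between its two traces. This is the lower semicontinuous envelope of the functional of [15] restricted to Lipschitz sphere valued maps. In [15] jumps are measured by the Euclidean distance, and for that choice the regularity statement is false (Remark 1).

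Section 2 introduces the model and proves the regularity theorem. Section 3 constructs the singular minimizer by means of a calibration.

## 2 Colorization via geodesic Total Variation minimization

We refer to [3] for functions of bounded variation. All norms of vectors and matrices are Euclidean, and dist denotes the geodesic distance when applied to points of $S^2$. Let $\Omega\subset\mathbb R^2$ be open. For $u\in BV_{loc}(\Omega;S^2)$, we define the measure
$$|Du|_g=|\widetilde Du|+\operatorname{dist}(u^+,u^-)\,\mathcal H^1\llcorner J_u,$$
where $\widetilde Du$ is the diffuse part of the derivative and $J_u$ is the jump set. We use the following relaxation theorem [1, 13]. If $O$ is a square or a disc and $u\in BV(O;S^2)$, then
$$|Du|_g(O)=\inf\Big\{\liminf_{j}\int_O|\nabla u_j|\,dx:\ u_j:O\to S^2\text{ Lipschitz},\ u_j\to u\text{ in }L^1\Big\}.\tag{1}$$
In particular $|Du|_g(O)$ is lower semicontinuous in $L^1$. Applying (1) on all discs, we also obtain
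$$|D(\Pi\circ u)|_g\le|Du|_g\qquad\text{for every 1-Lipschitz map }\Pi:S^2\to S^2.\tag{2}$$

Let $C_o:\Omega\to S^2$ be the chromaticity datum and let $\lambda(x)\ge0$ be a weight. The *inpainting domain* is $D=\{\lambda=0\}$, and the values of $C_o$ in $D$ play no role. We consider
$$E(u;O)=|Du|_g(O)+\int_O\lambda\,|u-C_o|^2dx.$$
A map $u\in BV_{loc}(\Omega;S^2)$ is a *local minimizer* if $E(u;O)\le E(w;O)$ for every open $O\Subset\Omega$ and every $w\in BV_{loc}(\Omega;S^2)$ with $\{w\ne u\}\Subset O$. When $\lambda\equiv0$, we call such a map *TV minimizing*. We denote the open octant by
$$\Sigma=\{y\in S^2:\ y_1,y_2,y_3>0\}.$$

**Theorem 1** *Assume that $\sqrt\lambda$ and $C_o:\Omega\to\Sigma$ are locally Lipschitz, and that $D$ is a compact, possibly empty, subset of $\Omega$. Then every local minimizer $u$ with values in $\overline\Sigma$ is locally Lipschitz in $\Omega$. On each compact subset of $\Omega$, the bound for $|\nabla u|$ is independent of $u$.*

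For minimizers on the whole image, no assumption on the range of $u$ is needed.

**Corollary 1** *Let $\Omega=\,]0,1[^2$, let $0\le\lambda\in L^\infty(\Omega)$, and let $C_o:\Omega\to\Sigma$ be measurable. Let $u$ minimize $E(\cdot\,;\Omega)$ in $BV(\Omega;S^2)$.*

*(a) The map $u$ is locally Lipschitz in every open subset of $\Omega$ in which $\lambda$ and $C_o$ satisfy the assumptions of Theorem 1.*

*(b) If $\sqrt\lambda$ and $C_o:\overline\Omega\to\Sigma$ are Lipschitz on $\overline\Omega$, and $\lambda>0$ on $\partial\Omega$, then $u$ is Lipschitz on $\overline\Omega$.*

Part (b) includes denoising with any constant $\lambda>0$. Part (a) applies to the weight of [15], a multiple of the characteristic function of $D^c$, in the interior of $D^c$ and away from the edges of the datum.

**Corollary 2** *Let $u$ be TV minimizing in $\Omega$, with values in a compact subset of $\Sigma$. If $u$ is locally Lipschitz outside a compact subset of $\Omega$, then it is locally Lipschitz in $\Omega$.*

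**Remark 1** Some restriction on $D$ is necessary, since a straight jump between two constant colors is a local minimizer when it runs inside a strip $D$ and matches the data outside.

The geodesic cost of jumps is also necessary. On the unit square, let $C_o$ jump across the midline between two colors at distance $d>0$. By lower semicontinuity, $\min E\to d$ as the constant $\lambda$ tends to infinity. With the Euclidean cost, the minimum is at most $2\sin(d/2)<d$. So the two minima differ for some $\lambda$, and they still differ after a small smoothing of $C_o$. For that smooth datum, every minimizer with the Euclidean cost has jumps.

In the next two subsections we prove estimates for smooth maps. The third subsection transfers them to minimizers.

### 2.1 Absorption of the curvature term in the octant

Let $u$ be a smooth map from a planar domain into $S^2$. We write $u_i=\partial_iu$, we denote by $\nabla_i$ the covariant derivative along $u$, and we sum over repeated indices. We set $v=|\nabla u|$. Where $v>0$, we define
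$$\ell=\log v,\qquad Z_i=u_i/v,\qquad G_{ij}=Z_i\cdot Z_j,\qquad A=I-G,\qquad S=1-|G|^2,$$
$$N=|\nabla Z|^2+A\nabla\ell\cdot\nabla\ell,$$
where $\nabla Z=(\nabla_jZ_i)$. If $s,t$ are the singular values of $Z$, then $s^2+t^2=1$ and $S=2s^2t^2=2(\det Z)^2$. Hence
$$\tfrac12S\,I\le A\le I,\qquad|\nabla\sqrt S|^2\le2|\nabla Z|^2,\qquad|\operatorname{div}G|\le3|\nabla Z|.\tag{3}$$

**Proposition 1** *There exist absolute constants $\sigma_0,c>0$ with the following property. For every smooth map $u$ with values in $\overline\Sigma$, there is a locally Lipschitz vector field $X$, vanishing where $v=0$, such that*
$$|X|\le c\,v^3S,\qquad(1+\sigma_0)\,v^4S\le v^2N+\operatorname{div}X\qquad\text{a.e. in }\{v>0\}.$$

**Proof.** Let $f(y)=(y_1+y_2+y_3)/\sqrt3$. On $\overline\Sigma$ we have $f\ge1/\sqrt3>0.575$. Let $g$ be a positive, continuous, piecewise affine function on $[0.575,1]$, to be chosen in Step 3. With $\nabla f$ the gradient on the sphere, we set
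$$\xi=-\frac{\nabla f}{g(f)},\qquad X_i=v^3S\,Z_i\cdot\xi(u).$$
The Hessian of $f$ on the sphere is $-fI$. Therefore
$$\operatorname{div}X=v^3B\cdot\xi+v^4S\Big(\frac fg+\frac{g'}{g^2}\sum_i(Z_i\cdot\nabla f)^2\Big),\tag{4}$$
where
$$B=S\,\nabla_iZ_i+(\partial_iS+3S\,\partial_i\ell)Z_i.$$
On the set where $f(u)$ is a node of $g$, we have $Z_i\cdot\nabla f=0$ a.e., so either value of $g'$ may be used there.

*Step 1: Estimate of $B$.*

At a given point, we choose orthonormal coordinates and an orthonormal tangent basis $e_1,e_2$ such that $Z_1=se_1$ and $Z_2=te_2$. Recalling that $\nabla_1u_2=\nabla_2u_1$, we put
$$x=\frac{\nabla_1u_1\cdot e_1}v,\qquad y=\frac{\nabla_1u_2\cdot e_2}v,\qquad z=\frac{\nabla_2u_2\cdot e_1}v,\qquad d=tx-sy.$$
Then $\partial_1\ell=sx+ty$, so that $t\,\partial_1\ell=sd+y$. From $\nabla_jZ_i=\nabla_ju_i/v-Z_i\,\partial_j\ell$ we find
$$\nabla_1Z_1\cdot e_1=td,\qquad\nabla_1Z_2\cdot e_2=-sd,\qquad\nabla_2Z_1\cdot e_2=y,\qquad\nabla_2Z_2\cdot e_1=z.$$
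The other four components of $\nabla Z$ are obtained by exchanging the indices $1$ and $2$. Since $A=\operatorname{diag}(t^2,s^2)$, we have $N=N_1+N_2$, where
$$N_1=d^2+y^2+z^2+(sd+y)^2$$
and $N_2$ is the symmetric expression. Moreover $\partial_1S=4st(t^2-s^2)d$, which gives
$$B\cdot e_1=2s^2t\,\big[(3-2s^2)d+3sy+tz\big].$$
The matrix of the quadratic form $N_1$ is $I+n\otimes n$ with $n=(s,1,0)$, and its inverse is $I-n\otimes n/(2+s^2)$. Let $\mu=s^2$. By the Cauchy–Schwarz inequality, the square of the bracket is at most $N_1$ times
$$10-4\mu+4\mu^2-\frac{\mu(6-2\mu)^2}{2+\mu}=2k(\mu),\qquad k(\mu):=\frac{10-17\mu+14\mu^2}{2+\mu}.$$
Thus $(B\cdot e_1)^2\le4S\,s^2k(s^2)N_1$, and
$$v^2N_1+v^3(B\cdot e_1)(\xi\cdot e_1)\ge-v^4S\,s^2k(s^2)\,(\xi\cdot e_1)^2.$$
We add the symmetric inequality and use (4) and $|\nabla f|^2=1-f^2$. The result is
$$v^2N+\operatorname{div}X\ge v^4S\left(1+\frac{g(f-g)-h(g')(1-f^2)}{g^2}\right),\tag{5}$$
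where
$$h(m)=\max_{0\le\mu\le1}\mu\,(k(\mu)-m).$$

*Step 2: Estimate of $h$.*

We claim that
$$h(2)\le\tfrac13,\qquad h(m)\le\frac{(5-m)^2}{36}\quad\text{for }m\ge2.1.\tag{6}$$
We have the identity
$$30(2+\mu)\Big[\tfrac7{30}-\mu\,(k(\mu)-2.1)\Big]=(1-\mu)(14-153\mu+420\mu^2).$$
The last factor has discriminant $-111$. Hence $h(2.1)\le7/30$ and $h(2)\le1/3$.

Now let $m\ge2.1$. If $\mu\ge1/6$, then
$$\mu\,(k(\mu)-m)\le\tfrac7{30}-\tfrac16(m-2.1)\le\tfrac{2.9^2}{36}-\tfrac{2.9}{18}(m-2.1)\le\tfrac{(5-m)^2}{36}.$$
If $\mu\le1/6$, then $(2+\mu)(5-9\mu-k(\mu))=\mu(4-23\mu)\ge0$. Hence $\mu(k(\mu)-m)\le\mu(5-m-9\mu)\le(5-m)^2/36$.

*Step 3: Choice of $g$.*

Let $g_0$ be the piecewise affine function with $g_0(1)=1$ and with the nodal values below. The slope $m$ refers to the interval on the right of the node, and $\bar h$ is the bound (6) for $h(m)$.

| $f$ | $g_0(f)$ | $m$ | $\bar h$ | $g_0(f-g_0)/(1-f^2)$ |
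|---|---|---|---|---|
| 0.575 | 0.008 | 5 | $0$ | $>0.0067$ |
| 0.59 | 0.083 | 3.5 | $0.0625$ | $>0.0645$ |
| 0.61 | 0.153 | 3 | $<0.1112$ | $>0.1113$ |
| 0.63 | 0.213 | 2.7 | $<0.1470$ | $>0.1472$ |
| 0.66 | 0.294 | 2.4 | $<0.1878$ | $>0.1906$ |
| 0.7 | 0.39 | 2.1 | $<0.2337$ | $>0.2370$ |
| 0.8 | 0.6 | 2 | $1/3$ | $1/3$ |

The quantity $g_0(f-g_0)-\bar h(1-f^2)$ is positive at both ends of each interval except the last one, where it vanishes at both ends. At those two points $g_0>f/2$, so lowering $g_0$ slightly increases it.

We take $g=g_0-\eta$ with a small constant $\eta>0$. Then $g>0$, and $g(f-g)-\bar h(1-f^2)$ is positive at both ends of every interval. On each interval this is a concave quadratic function of $f$, so it has a positive lower bound. The proposition follows from (5). $\square$

### 2.2 Weighted gradient estimates for smooth maps

Let $\mathbb T$ be a flat two-dimensional torus and let $u:\mathbb T\to\overline\Sigma$ be smooth. For $0<\varepsilon\le1$, we set
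$$a(v)=\frac1{\sqrt{\varepsilon^2+v^2}}+\varepsilon,\qquad\tau=\nabla_i(a\,u_i),\qquad\theta=-\frac{va'}a,\qquad A_\theta=I-\theta G.$$
The function $b=va$ satisfies $1-\theta=vb'/b\in\,]0,1]$ and $-3b'\le vb''\le0$. Logarithmic differentiation of $1-\theta$ gives the last inequality in
$$A\le A_\theta\le I,\qquad A_\theta\ge(1-\theta)I,\qquad\operatorname{tr}A_\theta\ge1,\qquad|v\theta'|\le3(1-\theta).\tag{7}$$
Let $\rho\ge0$ be a smooth function on $\mathbb T$, and put $\varphi=\log\rho$ and $W=\rho v$.

**Proposition 2** *There exist absolute constants $p_0>2$ and $c_1>0$ with the following property. On $\{W>0\}$, define*
$$\mathcal P=\frac{u_j\cdot\nabla_j\tau}{av^2}+A_\theta:\nabla^2\varphi-c_1|\nabla\varphi|^2,$$
*and assume that, for some $c_0,K>0$,*
$$W^p(\mathcal P-c_0)\ge-K^p\qquad\text{for all }p\ge2.\tag{8}$$
*Then $\|W\|_{L^{p_0}}$ is bounded in terms of $c_0$, $K$ and $\mathbb T$. If in addition $\|v\|_{L^{p_0}(\{\rho>0\})}\le M$, then $\|W\|_{L^\infty}$ is bounded in terms of $c_0$, $K$, $M$ and $\mathbb T$.*

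**Proof.** All integrals are over $\{W>0\}$. For $p\ge2$, the vector fields whose divergence we integrate are Lipschitz on $\mathbb T$ and vanish on $\{W=0\}$, so no boundary terms arise. In Steps 1–3, $c$ denotes an absolute constant.

*Step 1: Bochner inequality.*

As in [10, Lemma 2], commuting covariant derivatives gives
$$u_j\cdot\nabla_j\tau=\partial_i\big(u_j\cdot\nabla_j(au_i)\big)-\nabla_iu_j\cdot\nabla_j(au_i)+av^4S.$$
Since $\sum_{i,j}|\nabla_iu_j|^2=v^2(|\nabla Z|^2+|\nabla\ell|^2)$, this reads
$$u_j\cdot\nabla_j\tau=\operatorname{div}(av^2A_\theta\nabla\ell)-av^2\big(|\nabla Z|^2+(1-\theta)|\nabla\ell|^2\big)+av^4S.$$
We multiply by $v^{p-2}/a$, whose logarithmic gradient is $(p-2+\theta)\nabla\ell$. Using $A_\theta\le I$, we obtain
$$v^p\,\frac{u_j\cdot\nabla_j\tau}{av^2}\le\operatorname{div}(v^pA_\theta\nabla\ell)-v^p\big(|\nabla Z|^2+(p-1)A_\theta\nabla\ell\cdot\nabla\ell\big)+v^{p+2}S.\tag{9}$$

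*Step 2: Insertion of the weight.*

Let $L=\log W=\ell+\varphi$ and
$$\mathcal N=|\nabla Z|^2+(p-1)A_\theta\nabla L\cdot\nabla L.$$
We multiply (9) by $\rho^p$ and integrate by parts. To the left side we add
$$0=\int\operatorname{div}(W^pA_\theta\nabla\varphi)=\int W^p\big(pA_\theta\nabla L\cdot\nabla\varphi+\operatorname{div}A_\theta\cdot\nabla\varphi+A_\theta:\nabla^2\varphi\big).$$
Write $\langle\cdot,\cdot\rangle$ for the bilinear form $A_\theta$. The gradient terms combine as
$$(p-1)\langle\nabla\ell,\nabla\ell\rangle+p\langle\nabla\ell+\nabla L,\nabla\varphi\rangle=(p-1)\langle\nabla L,\nabla L\rangle+2\langle\nabla L,\nabla\varphi\rangle-\langle\nabla\varphi,\nabla\varphi\rangle.$$
By (3) and (7),
$$|\operatorname{div}A_\theta|\le3|\nabla Z|+3(1-\theta)|\nabla\ell|\le c\sqrt{\mathcal N}+c|\nabla\varphi|.$$
Therefore, for all $p\ge2$,
$$\int W^p\Big(\frac{u_j\cdot\nabla_j\tau}{av^2}+A_\theta:\nabla^2\varphi+\mathcal N-c\sqrt{\mathcal N}\,|\nabla\varphi|-c|\nabla\varphi|^2\Big)\le\int W^pv^2S.\tag{10}$$

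*Step 3: The estimate in $L^{p_0}$.*

Let $2\le p\le3$. We multiply the inequality of Proposition 1 by $\rho^pv^{p-2}$ and integrate by parts:
$$(1+\sigma_0)\int W^pv^2S\le\int W^p\Big(N+c\,(p-2)\,vS|\nabla\ell|+c\,vS|\nabla\varphi|\Big).$$
By (3), $vS|\nabla\ell|\le v^2S+N$. Also $\sqrt N\le\sqrt{\mathcal N}+|\nabla\varphi|$. We fix $p_0>2$ close enough to $2$ and use Young's inequality. This gives absolute constants $\sigma\in\,]0,\frac12]$ and $c_2$ such that
$$\int W^{p_0}v^2S\le\int W^{p_0}\big((1-\sigma)\mathcal N+c_2|\nabla\varphi|^2\big).\tag{11}$$
We now choose $c_1$ so large that (10) and Young's inequality imply
$$\int W^p\big(\mathcal P+(1-\sigma)\mathcal N+c_2|\nabla\varphi|^2\big)\le\int W^pv^2S\qquad\text{for all }p\ge2.\tag{12}$$
By (11) and (12), $\int W^{p_0}\mathcal P\le0$. Then (8) gives $c_0\int W^{p_0}\le|\mathbb T|K^{p_0}$.

*Step 4: The estimate in $L^\infty$.*

We use Moser iteration in the form of [2]. Constants may now depend on $c_0$, $M$ and $\mathbb T$. The function $Y=W^{p/2}\sqrt S$, extended by zero, is Lipschitz. By (3) and (7),
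$$|\nabla Y|^2\le W^p\big(4|\nabla Z|^2+p^2A_\theta\nabla L\cdot\nabla L\big)\le2p\,W^p\mathcal N.$$
Let $r=2p_0/(p_0-2)$. The inequalities of Hölder, Gagliardo–Nirenberg and Young give an exponent $\beta$, depending only on $p_0$, such that
$$\int W^pv^2S=\int v^2Y^2\le M^2\|Y\|_{L^r}^2\le\frac1{4p}\|\nabla Y\|_{L^2}^2+c\,p^\beta\|Y\|_{L^1}^2.$$
The gradient term is absorbed by the left side of (12). With (8), we obtain
$$\int W^p\le cK^p+c\,p^\beta\Big(\int W^{p/2}\Big)^2.$$
Thus $m_p=\max\{K,\|W\|_{L^p}\}$ satisfies $m_p\le(c\,p^\beta)^{1/p}m_{p/2}$. The product of these factors along $p=2^jp_0$ converges, and the bound for $\|W\|_{L^\infty}$ follows. $\square$

### 2.3 Lipschitz regularity of minimizers

Minimizers need not be unique. The approximation below is therefore arranged to converge to a prescribed one.

**Proof of Theorem 1.** Let $\mathcal K\subset\Omega$ be a compact set containing $D$. We choose $\zeta_1,\zeta_2\in C_c^\infty(\Omega;[0,1])$ with $\zeta_1=1$ near $\mathcal K$ and $\zeta_2=1$ near $\operatorname{supp}\zeta_1$. We also choose smooth open sets with $\operatorname{supp}\zeta_2\subset O'\Subset O\Subset\Omega$, and an open square $\mathcal Q\supset\overline O$. Functions on $\mathcal Q$ are extended by even reflections to the torus $\mathbb T$ made of four copies of $\mathcal Q$.

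For a bounded field $F:\mathcal Q\to\mathbb R^3$, we set
$$\mathcal F_F(w)=|Dw|_g(\mathcal Q)-\int_{\mathcal Q}F\cdot w\,dx,\qquad F_*=\min\{F_1,F_2,F_3\}.$$
In Steps 1–3, $F$ is smooth on $\mathbb T$, invariant under the reflections, and $F_*>0$. We also assume that, for some $\Lambda,\lambda_0>0$,
$$|\nabla F|^2\le\Lambda F_*\ \text{ on }\operatorname{supp}\zeta_2,\qquad F_*\ge\lambda_0\ \text{ on }\operatorname{supp}\nabla\zeta_1\cup\operatorname{supp}\nabla\zeta_2.\tag{13}$$

*Step 1: Regularized problems.*

Let $u_\varepsilon$ minimize
$$\int_{\mathcal Q}\Big(\sqrt{\varepsilon^2+|\nabla w|^2}+\frac\varepsilon2|\nabla w|^2-F\cdot w\Big)dx$$
in $W^{1,2}(\mathcal Q;S^2)$. Replacing each component by its absolute value, we may assume that $u_\varepsilon$ takes values in $\overline\Sigma$. Its even extension minimizes the same integral on $\mathbb T$.

In a stereographic chart, $u_\varepsilon$ is a bounded minimizer of an integral with a smooth integrand. This integrand has natural quadratic growth, and its Hessian in the gradient variable is bounded and uniformly positive. In two dimensions such minimizers are smooth, by Morrey's theorem [18, §1.10]. The Euler–Lagrange equation is $\tau=-F+(F\cdot u_\varepsilon)u_\varepsilon$. Since $F\cdot u_\varepsilon\ge F_*$, in the notation of Section 2.2 we get
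$$\frac{\partial_ju_\varepsilon\cdot\nabla_j\tau}{av^2}=\frac{(F\cdot u_\varepsilon)v^2-\nabla u_\varepsilon:\nabla F}{av^2}\ge\frac1a\Big(F_*-\frac{|\nabla F|}v\Big).\tag{14}$$

*Step 2: A bound depending on $F$.*

We take $\rho\equiv1$. We have $1/a\le1+v$ everywhere, and $1/a\ge1/2$ where $v\ge1$. Hence (14) implies (8), with $c_0=\frac14\min F_*$ and with $K$ depending only on $F$. By Proposition 2, $\|v\|_{L^\infty}$ is bounded independently of $\varepsilon$. For small $\varepsilon$ we thus have $\varepsilon v\le1$, so that
$$v/2\le1/a\le1+v.\tag{15}$$

*Step 3: A local bound depending on $F$ only through $\Lambda$ and $\lambda_0$.*

Let $\zeta$ be $\zeta_1$ or $\zeta_2$. We take $\rho=\zeta^4e^{\gamma|x|^2}$ in $\mathcal Q$ and $\rho=0$ elsewhere, where $\gamma>0$ satisfies $4c_1\gamma|x|^2\le1$ in $\mathcal Q$. Outside $\operatorname{supp}\nabla\zeta$, (7) gives
$$A_\theta:\nabla^2\varphi-c_1|\nabla\varphi|^2\ge2\gamma-4c_1\gamma^2|x|^2\ge\gamma.$$
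This positive term takes the place of the fitting term in the inpainting domain.

By (13), $|\nabla F|/v\le F_*/2+\Lambda/(2v^2)$. Using (14) and (15), we obtain
$$\mathcal P\ge\gamma+\Big(\frac{\lambda_0v}4-\frac c{\zeta^2}\Big)\mathbf 1_{\operatorname{supp}\nabla\zeta}-\frac{\Lambda(1+v)}{2v^2}.$$
Hence $\mathcal P\ge\gamma/2$ where $\zeta^2v\ge K_0$, for a suitable $K_0$. Where $\zeta^2v<K_0$, we have $W\le c\min\{\zeta^2,v\}$, and so $W^p(1+\zeta^{-2}+v^{-2})\le c^p$ for $p\ge2$. Thus (8) holds with $c_0=\gamma/2$.

Proposition 2 with $\zeta=\zeta_2$ bounds $v$ in $L^{p_0}(\operatorname{supp}\zeta_1)$. The same proposition with $\zeta=\zeta_1$ then gives
$$|\nabla u_\varepsilon|\le L_0\qquad\text{in the interior of }\{\zeta_1=1\}.\tag{16}$$
Here $L_0$ depends only on $\Lambda$, $\lambda_0$, $\zeta_1$, $\zeta_2$ and $\mathcal Q$.

The maps $u_\varepsilon$ are bounded in $BV$, so a subsequence converges in $L^1$ as $\varepsilon\to0$. Comparing with Lipschitz maps and using (1), we see that the limit minimizes $\mathcal F_F$ in $BV(\mathcal Q;S^2)$. It also satisfies (16).

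*Step 4: Approximation of the given local minimizer.*

Let $\bar u$ equal $u$ in $O$, and a constant color of $\Sigma$ in $\mathcal Q\setminus O$. Then $\bar u$ minimizes
$$J(w)=|Dw|_g(\mathcal Q)+\int_{O'}\lambda|w-C_o|^2dx$$
among sphere valued maps that agree with $\bar u$ outside $O'$.

Let $\phi:\overline{\mathcal Q}\to\mathbb R^3$ be smooth with positive components, and choose $\delta>0$ such that $\delta|\nabla\phi|^2\le\min_i\phi_i$. For $j\in\mathbb N$, consider
$$J_j(w)=J(w)+j\int_{\mathcal Q\setminus O'}|w-\bar u|^2dx+\delta\int_{\mathcal Q}|w-\phi|^2dx.$$
Since $|w|=1$, this differs by a constant from $\mathcal F_F$, where
$$F=2\lambda C_o\mathbf 1_{O'}+2j\,\bar u\,\mathbf 1_{\mathcal Q\setminus O'}+2\delta\phi.$$
In $O'$ we have $|\nabla(\lambda C_o)|^2\le c\lambda$, and the components of $C_o$ have a positive lower bound. The supports of $\nabla\zeta_1$ and $\nabla\zeta_2$ do not meet $D$. Hence (13) holds in neighborhoods of the sets indicated there, with $\Lambda$ and $\lambda_0$ independent of $j$, $\delta$ and $\phi$. By Jensen's inequality, (13) also holds for sufficiently fine radial mollifications of $F$.

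We apply Step 3 to these mollifications and pass to the limit. The functionals converge uniformly, so we obtain a minimizer $w_j$ of $J_j$ that satisfies (16).

We have $J_j(w_j)\le J_j(\bar u)$, and the right side does not depend on $j$. Hence a subsequence of $w_j$ converges to a map $w$ which agrees with $\bar u$ outside $O'$, satisfies (16), and obeys
$$J(w)+\delta\|w-\phi\|_{L^2}^2\le J(\bar u)+\delta\|\bar u-\phi\|_{L^2}^2.$$
Since $J(w)\ge J(\bar u)$, it follows that $\|w-\phi\|_{L^2}\le\|\bar u-\phi\|_{L^2}$. The components of $\bar u$ are nonnegative, so we can let $\phi\to\bar u$ in $L^2$. Then $w\to\bar u$, and $u$ satisfies (16). $\square$

**Proof of Corollary 1.** Let $\hat u$ be obtained from $u$ by taking the absolute value of each component. By (2), $|D\hat u|_g\le|Du|_g$, and clearly $|\hat u-C_o|\le|u-C_o|$. Hence $\hat u$ is a minimizer, and the two measures have the same total mass. They therefore coincide, and $|Du|\le|D\hat u|_g$. So it is enough to bound the gradient of $\hat u$.

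Part (a) now follows from Theorem 1. For (b), we extend $\hat u$, $\lambda$ and $C_o$ to the plane by even reflections. The extension of $\hat u$ minimizes in each square of the grid, and its derivative does not charge the grid lines. It is thus a local minimizer. We apply Theorem 1 in an open square slightly larger than $\Omega$. $\square$

**Proof of Corollary 2.** Let $D\subset\Omega$ be a compact neighborhood of the exceptional set, and let $\sqrt\lambda$ be the distance from $D$. Since $\Sigma$ is convex, there is a locally Lipschitz map $C_o:\Omega\to\Sigma$ equal to $u$ outside $D$. Then $u$ is a local minimizer of $E$, and Theorem 1 applies. $\square$

## 3 A singular minimizer via calibration

We now show that Theorem 1 and Corollary 2 fail if $\Sigma$ is replaced by an open hemisphere.

**Theorem 2** *There exist a closed equilateral geodesic triangle $T$, contained in an open hemisphere of $S^2$, and a map $u_*:\mathbb R^2\setminus\{0\}\to\partial T$ with the following properties.*

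*(i) The map $u_*$ is onto, homogeneous of degree zero, and Lipschitz on the unit circle. In particular, it belongs to $W^{1,p}_{loc}(\mathbb R^2)$ for $p<2$, and the origin is its only discontinuity.*

*(ii) The map $u_*$ is TV minimizing in $\mathbb R^2$, among all maps into $S^2$.*

*(iii) If $w\in BV_{loc}(\mathbb R^2;S^2)$ is continuous and $\{w\ne u_*\}\Subset O$ for a disc $O$ centered at the origin, then $|Dw|_g(O)>|Du_*|_g(O)$.*

To obtain a colorization problem, let $D$ be the closed unit disc and let $\sqrt\lambda$ be the distance from $D$. Let $C_o:\mathbb R^2\to T$ be any Lipschitz map equal to $u_*$ outside $D$. Then $u_*$ is a local minimizer of $E$, and it is discontinuous at the center of the inpainting domain.

The proof uses a calibration of the type of the paired calibrations of [16]. Such fields also appear as dual variables in the convex relaxation of [17]. We construct the calibration first and then read off $u_*$ from it.

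### 3.1 Construction of the calibration

**Proposition 3** *There exist a closed equilateral geodesic triangle $T$ in an open hemisphere, a number $\kappa>0$, and a Lipschitz map $\Phi:T\to\mathbb R^2$ such that:*

*(a) $|\nabla\Phi_1|^2+|\nabla\Phi_2|^2\le1$ a.e. in $T$;*

*(b) $\Phi$ maps $\partial T$ bijectively, preserving arc length, onto a convex closed curve made of three circular arcs of curvature $\kappa$;*

*(c) $\Phi$ is constant near the center of $T$.*

**Proof.** *Step 1: Definition on one sixth of the triangle.*

Let $T$ have interior angles $\alpha\le\pi$, with $\alpha$ close to $\pi$. For $\alpha=\pi$ it is a closed hemisphere, and for $\alpha<\pi$ it lies in an open hemisphere. Let $P$ be its center, $Q$ a vertex, and $M$ the midpoint of a side containing $Q$. The triangle $PQM$ has angles $\pi/3$, $\alpha/2$ and $\pi/2$. The length $r_0$ of $QM$ is given by $\cos r_0\sin(\alpha/2)=1/2$.

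We use polar coordinates about $Q$. Let $r$ be the distance from $Q$, and write the angle from the side $QM$ as $\alpha\vartheta/\pi$. Then $PQM$ is the region
$$0\le\vartheta\le\frac\pi2,\qquad0\le r\le R(\vartheta),\qquad\cot R(\vartheta)=\cot r_0\,\cos\frac{\alpha\vartheta}\pi.$$
With a small parameter $\eta>0$, we define
$$\psi=\arcsin(\sin r\cos\vartheta),\qquad U=r-4\eta\,r\sin^4\vartheta,\qquad V=\psi+\eta\,r\cos\vartheta\sin^2\vartheta.$$
Note that $\sin r\cos\vartheta<1$ throughout the region. For $\kappa\ge0$, we consider the unit speed curve
$$\Gamma(r)=\int_0^r\big(\cos\gamma(r'),\sin\gamma(r')\big)\,dr',\qquad\gamma(r)=\frac\pi6+\kappa(r_0-r).$$
Its tangent at $r_0$ is $\mathbf t=(\sqrt3/2,1/2)$. We set
$$\Psi=\big(\Gamma_1(U),\Gamma_2(V)\big),\qquad H(\vartheta)=\big(\Psi(R(\vartheta),\vartheta)-\Gamma(r_0)\big)\cdot\mathbf t.$$
On $QM$ we have $\Psi=\Gamma(r)$, and on $QP$ we have $\Psi_2=0$. We will choose $\eta>0$, $\alpha<\pi$ and $\kappa>0$ such that, for some $c>0$,
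$$1-|\nabla\Psi|^2\ge c\sin^2\vartheta,\qquad H(\vartheta)\ge c\sin^2\vartheta.\tag{17}$$

*Step 2: Proof of (17) for $\alpha=\pi$ and $\kappa=0$.*

In this case $r_0=\pi/3$, and
$$|\nabla\Psi|^2=\tfrac34|\nabla U|^2+\tfrac14|\nabla V|^2,\qquad4H=3U+V-\tfrac{4\pi}3.$$
We parametrize $PM$ by the cosine $x\in[0,1]$ of the distance from $M$. On $PM$ we have $\cos r=x/2$ and $\sin\psi=\sqrt3\,x/2$. In particular $\cos\psi\ge1/2$ in the whole region.

We write $s=\sin\vartheta$. We have $|\nabla r|=|\nabla\psi|=1$ and $\nabla r\cdot\nabla(rs^4)=s^4$. Since $1\le r/\sin r\le\pi/2$,
$$\nabla\psi\cdot\nabla(rs^2\cos\vartheta)=\frac{s^2}{\cos\psi}\Big[\cos^2\vartheta\cos r-\frac r{\sin r}(2-3s^2)\Big]\le-s^2+10s^4.$$
The gradients of $rs^4$ and $rs^2\cos\vartheta$ are $O(s)$. Hence, for small $\eta$,
$$|\nabla\Psi|^2\le1+\eta\big(-6s^4-\tfrac12s^2+5s^4\big)+O(\eta^2s^2)\le1-\tfrac\eta4s^2.$$

Next, on $PM$,
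$$4H=H_0(x)+\eta\,R\,s^2(\cos\vartheta-12s^2),\qquad H_0(x)=3\arccos\frac x2+\arcsin\frac{\sqrt3\,x}2-\frac{4\pi}3.$$
We have $H_0(1)=0$ and
$$H_0'(x)=-\frac3{\sqrt{4-x^2}}+\frac{\sqrt3}{\sqrt{4-3x^2}}<0\qquad\text{for }0\le x<1.$$
So $H_0>0$ for $\vartheta>0$. For $\vartheta\le1/10$, the term containing $\eta$ is at least $\eta s^2/2$. For $\vartheta\ge1/10$, $H_0$ has a positive lower bound, which dominates that term when $\eta$ is small. This proves (17), and we now fix $\eta$.

*Step 3: Perturbation of $\alpha$ and $\kappa$.*

For general parameters,
$$|\nabla\Psi|^2=\cos^2\gamma(U)\Big(U_r^2+\frac{\pi^2U_\vartheta^2}{\alpha^2\sin^2r}\Big)+\sin^2\gamma(V)\Big(V_r^2+\frac{\pi^2V_\vartheta^2}{\alpha^2\sin^2r}\Big).$$
The functions $1-|\nabla\Psi|^2$ and $H$ are smooth in the variables $r/R\in[0,1]$, $\vartheta\in[-\pi/2,\pi/2]$, $\alpha$ and $\kappa$. This is true also at $r=0$, because $U$ and $V$ vanish there.

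For all $\alpha$ and $\kappa$, both functions are even in $\vartheta$. Both vanish at $\vartheta=0$, where $U=V=r$. Their quotients by $\sin^2\vartheta$ are therefore continuous in all the variables. By Step 2, these quotients are positive at $\alpha=\pi$, $\kappa=0$. By compactness, (17) holds for some $\alpha<\pi$ and some $\kappa>0$, which we take with $\kappa r_0<\pi/6$.

*Step 4: Projection and reflection.*

Consider the planar wedge of opening $\pi/3$
$$\mathcal W=\{y:\ y_2\ge0,\ (y-\Gamma(r_0))\cdot\mathbf t\le0\}.$$
It contains $\Gamma([0,r_0])$. On $PQM$, we define $\Phi$ as $\Psi$ followed by the nearest point projection onto $\mathcal W$. The projection is 1-Lipschitz, so (a) holds in $PQM$.

Since the wedge is acute, each of the half-planes $\{y_2\le0\}$ and $\{(y-\Gamma(r_0))\cdot\mathbf t\ge0\}$ projects into the corresponding edge. Hence $\Phi$ maps $QP$ into one edge and, by (17), maps $MP$ into the other. Since $H(\pi/2)>0$, the point $\Psi(P)$ lies on the axis $\{y_2=0\}$ strictly beyond the apex. It is thus in the interior of the normal cone at the apex, and $\Phi$ is constant near $P$.

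The angle of $PQM$ at $P$ equals the opening of $\mathcal W$. We can therefore extend $\Phi$ continuously to $T$, by matching the reflections in $PQ$ and $PM$ with the reflections in the two edges of $\mathcal W$. Properties (a) and (c) follow.

Each side of $T$ is mapped with unit speed onto a circular arc of curvature $\kappa$ and length $2r_0$. The tangent turns by $2\kappa r_0$ along each arc, and by $2\pi/3-2\kappa r_0$ at each corner, always in the same sense. This gives (b). $\square$

### 3.2 Minimality of the triple junction

**Proof of Theorem 2.** *Step 1: Definition of $u_*$.*

The curve $\Phi(\partial T)$ is strictly convex. For $x\ne0$, we let $u_*(x)$ be the unique point $y\in\partial T$ that maximizes $x\cdot\Phi(y)$. The plane splits into six sectors. On three of them, $u_*$ equals a vertex of $T$. On the other three, $u_*$ runs along a side of $T$, and
$$\Phi(u_*(x))=\text{const}+\frac x{\kappa|x|}.$$
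This proves (i). On the last three sectors, both $|\nabla u_*|$ and $\operatorname{div}\Phi(u_*)$ equal $1/(\kappa|x|)$. On the first three, both vanish. Hence
$$\operatorname{div}\Phi(u_*)=|Du_*|_g\qquad\text{as measures in }\mathbb R^2.\tag{18}$$

*Step 2: Reduction to competitors with values in $T$.*

We write $T=\{y:\ y\cdot n_i\ge0,\ i=1,2,3\}$ with unit vectors $n_i$, so that $P\cdot n_i>0$. The folding maps
$$y\mapsto y+2\max\{-y\cdot n_i,0\}\,n_i$$
are 1-Lipschitz on $S^2$ and fix $T$. We apply them cyclically to a point $y$. Each step increases $y\cdot P$ by $P\cdot n_i$ times the Euclidean length of the step. So the iterates converge, and the limit lies in $T$ because it is fixed by all three maps.

This defines a 1-Lipschitz retraction of $S^2$ onto $T$. By (2), it is enough to prove (ii) and (iii) for competitors $w$ with values in $T$.

*Step 3: The calibration inequality.*

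We compose $\Phi$ with a slight radial contraction toward $P$, and then average over small rotations of the sphere. This gives smooth maps $\Phi^j$ that converge uniformly to $\Phi$ on $T$ and satisfy $|\nabla\Phi^j|\le1$ there.

By the chain rule in $BV$, the diffuse part of $\operatorname{div}\Phi^j(w)$ is at most $|\widetilde Dw|$. Since $T$ is convex, its jump part has density at most
$$|\Phi^j(w^+)-\Phi^j(w^-)|\le\operatorname{dist}(w^+,w^-).$$
Letting $j\to\infty$, we obtain
$$\operatorname{div}\Phi(w)\le|Dw|_g\qquad\text{as measures.}\tag{19}$$
If $\{w\ne u_*\}\Subset O$, the measures $\operatorname{div}\Phi(w)$ and $\operatorname{div}\Phi(u_*)$ give the same mass to $O$. Hence (18) and (19) imply (ii).

*Step 4: Continuous competitors.*

Let $w$ be continuous. On $\partial O$ it winds once around $P$, so $w(x_0)=P$ for some $x_0\in O$. Let $\Delta$ be a small open geodesic disc about $P$ on which $\Phi$ is constant. Let $O_1\Subset O$ be the connected component of $w^{-1}(\Delta)$ that contains $x_0$.

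The map $w$ sends $\partial O_1$ into $\partial\Delta$, so it is not constant in $O_1$. Thus $|Dw|_g(O_1)>0$, while $\operatorname{div}\Phi(w)=0$ in $O_1$. Inequality (19) is therefore strict on $O$, and (iii) follows. $\square$

## 4 Conclusion

We studied whether geodesic TV colorization creates discontinuities. For Lipschitz data in the open octant, and a weight with Lipschitz square root and compact zero set, it does not: octant valued local minimizers are locally Lipschitz both where color is given and where it is reconstructed. The same statement is false in an open hemisphere, where three colors can meet at a point of a minimizer. The positivity of the RGB components thus gives more than the convexity of the range.

The largest radius of a spherical cap in which regularity holds remains unknown. Proposition 1 reaches only slightly beyond the circumradius of the octant, about $54.7^\circ$, while the triangle of Theorem 2 is close to a hemisphere. Our estimates also do not cover the points where the weight itself is discontinuous.
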